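\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Derivative bounds from the mean value property]{Derivative bounds for random tanh neural networks from the mean value property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the high-probability bound of Dick, Feischl, and Zehetgruber for mixed input derivatives of wide $\tanh$ networks with Xavier initialization. We evaluate the network at complex inputs and estimate one moment of the imaginary part of each neuron. The mean value property makes this estimate uniform in the input, and Cauchy's formula then bounds all derivatives at once.

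The argument also strengthens the theorem. For depth $L$ and input dimension $n_0$, a width $n\geq L(2n_0\log(300n_0L)+\log(L^2/\eta))$ ensures that, with probability at least $1-\eta$, every partial derivative of every order $k\geq1$ is bounded on $[0,1]^{n_0}$ by $2L^{-1/2}410^k\,k!$. The required width is thus nearly linear in $L$ instead of cubic, repeated derivatives are included, and the bound does not grow with the depth. The same method recovers the theorem for general activations, widths, and variances.
\end{abstract}

\maketitle

\section{Introduction}

The input derivatives of a neural network determine how sensitive it is to perturbations and how accurately it can be integrated by quasi-Monte Carlo (QMC) rules. Estimating them by operator norms loses a constant factor in each layer, and so gives bounds that are exponential in the depth. Dick, Feischl, and Zehetgruber \cite{DFZ} showed that wide Gaussian networks behave much better. With high probability, their square-free mixed derivatives grow at most polynomially in the depth, uniformly on the unit cube.

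The purpose of this paper is to prove that theorem without differentiating the layers. A $\tanh$ network is holomorphic wherever all its pre-activations stay close to the real axis. It is therefore enough to control their imaginary parts, and at a fixed input this is a computation with products of Gaussian matrices.

\subsection{Related work.}
The proof in \cite{DFZ} builds on the deterministic estimates of Keller, Kuo, Nuyens, and Sloan \cite{KKNS}. It expands each derivative by the Fa\`a di Bruno formula, controls the leading term on measurably selected nets of tangent directions, and sums the other terms with a majorant series. We keep two ideas from \cite{DFZ}: each weight matrix is independent of the vector to which it is applied, and a loss of $1+1/L$ per layer is affordable. We use none of its lemmas.

Replacing the chain rule by holomorphy is an idea of Longo, Mishra, Rusch, and Schwab \cite[Section~3]{LMRS}, whose work is the closest to our deterministic step. They use that the weights and biases are real to keep the pre-activations in a strip, under deterministic restrictions on the weights. Cauchy estimates with radii adapted to the multi-index are standard for parametric PDEs \cite{CDS}, and bounding Taylor coefficients by the imaginary part alone is the classical Borel--Carath\'eodory argument.

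On the probabilistic side, the role of the ratio of width to depth in moment and tail bounds for products of random matrices is well known; see Hanin and Nica \cite{HN} and Du and Hu \cite[Section~6]{DH}. Passing from pointwise moments to a supremum by the mean value property is a standard device for random analytic functions; see \cite{HKPV} for that subject. Other results on derivatives of random networks include Lipschitz estimates for ReLU networks \cite{GSTV,DFGSV} and Gaussian approximations at fixed depth \cite{FHMNP}.

The obstacle to combining these tools is that the domain on which the network is holomorphic is itself random. We remove it by cutting off the activation and applying the mean value property one layer at a time. We know of no earlier use of this argument for random networks, and of no other proof of the theorem of \cite{DFZ}.

\subsection{Setting and main result.}
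Given weight matrices $W^{(\ell)}\in\R^{n_{\ell+1}\times n_\ell}$ and arbitrary deterministic biases $b^{(\ell+1)}\in\R^{n_{\ell+1}}$, define
\begin{equation}\label{eq:network}
    \cR_0(x):=b^{(1)}+W^{(0)}x,
    \qquad
    \cR_\ell(x):=b^{(\ell+1)}+W^{(\ell)}\sigma(\cR_{\ell-1}(x))
    \quad(1\leq\ell\leq L).
\end{equation}
The output $\cR_L$ is written $\cR_{\Phi^{(L)}}$ in \cite{DFZ}. We speak of a \emph{Xavier network} \cite{GB} if $\sigma=\tanh$, $L\geq2$, $n_1=\cdots=n_L=n$, $n_{L+1}=1$, and the weights $W^{(\ell)}_{i,j}\sim\mathcal N(0,\tau_\ell^2)$ are independent with
\[
    \tau_0^2=\frac{2}{n_0+n},
    \qquad
    \tau_1^2=\cdots=\tau_{L-1}^2=\frac1n,
    \qquad
    \tau_L^2=\frac{2}{n+1}.
\]
For $\eta\in(0,1)$ and $1\leq j\leq n_0$, put
\begin{equation}\label{eq:beta}
    \beta_j:=\tau_0\bigl(n_1+2\sqrt{n_1t}+2t\bigr)^{1/2},
    \qquad t:=\log(4n_0/\eta).
\end{equation}
The main result of \cite{DFZ}, Proposition~13 there, provides universal constants $C,C_0,C_1$ with the following property. A Xavier network of width
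\begin{equation}\label{eq:old_width}
    n\geq C\left(L^3n_0^2(1+\log n_0)+L^2\bigl(1+\log(L/\eta)\bigr)\right)
\end{equation}
satisfies, with probability at least $1-\eta$,
\begin{equation}\label{eq:old_bound}
    |D^u\cR_L(x)|\leq C_0|u|!\,(C_1L)^{|u|-1}\prod_{j\in u}\beta_j
    \quad\text{for all }\emptyset\neq u\subseteq[n_0],\ x\in[0,1]^{n_0}.
\end{equation}
We prove in Theorem~\ref{thm:main} that the width
\begin{equation}\label{eq:width}
    n\geq L\left(2n_0\log(300n_0L)+\log(L^2/\eta)\right)
\end{equation}
already gives, with probability at least $1-\eta$,
\begin{equation}\label{eq:bound}
    |\partial^\nu\cR_L(x)|\leq\frac{2}{\sqrt L}\,410^{|\nu|}\,|\nu|!
    \quad\text{for all }\nu\in\N_0^{n_0}\setminus\{0\},\ x\in[0,1]^{n_0}.
\end{equation}
This contains the result of \cite{DFZ} with $C=12$, $C_0=820$, and $C_1=410$. The constants are not optimized.

\subsection{Contributions.}
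The proof has two steps.
\begin{enumerate}
    \item We show deterministically that all derivatives are bounded once a single integral is small. The integrand is the $p$th power of the size of the imaginary parts of the pre-activations.
    \item We bound the expectation of this integral for $p=n/L$ by the moment formula for the chi-squared distribution, and apply Markov's inequality.
\end{enumerate}
The proof needs no Fa\`a di Bruno formula, majorant series, operator norm bound, net, or measurable selection, and the output is treated like any other neuron.

Sections~\ref{sec:det} and~\ref{sec:prob} carry out the two steps, using two short computations from the appendix. Section~\ref{sec:general}, which is not needed for the main result, recovers the general statement \cite[Theorem~12]{DFZ}. Section~\ref{sec:cons} records Lipschitz and Sobolev estimates.

\subsection{Notation}
We write $[s]:=\{1,\ldots,s\}$ and $D^u:=\prod_{j\in u}\partial_j$, and use the multi-index notation $\partial^\nu$, $|\nu|$, $\nu!$, $r^\nu$ with $0^0=1$. The maps $\sigma$ and $\im$ act componentwise, and $\cR_{\ell,i}$ is the $i$th component of $\cR_\ell$. The $\ell^q$-norm is $\|\cdot\|_q$, and
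\[
    B_r:=\{w\in\C^{n_0}:\|w\|_1<r\}.
\]
Volumes and integrals on $\C^{n_0}$ refer to Lebesgue measure on $\R^{2n_0}$. For a random vector or scalar $Y$ we set $\|Y\|_{L^p}:=(\E\|Y\|_2^p)^{1/p}$.

\section{Derivative bounds from an integral condition}\label{sec:det}

Assume that $\sigma:\R\to\R$ extends holomorphically to a strip $\{|\im\zeta|<\delta\}$ on which
\begin{equation}\label{eq:strip}
    |\im\sigma(\zeta)|\leq\left(1+\frac1L\right)|\im\zeta|.
\end{equation}
For $\tanh$ we may take $\delta=L^{-1/2}$, by Lemma~\ref{lem:strip}(a). \emph{Outside the strip we set $\sigma(\zeta):=0$.} Then \eqref{eq:strip} holds on all of $\C$, and \eqref{eq:network} defines $\cR_\ell(z)$ for every $z\in\C^{n_0}$ as a Borel function of $z$ and the weights. The values at real inputs are unchanged.

\begin{proposition}\label{prop:det}
Let $Q\subseteq\R^{n_0}$, $\rho>0$, $p\in[1,\infty)$, and $q\in\{2,\infty\}$, and put $h:=\rho/(L+1)$. If
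\begin{equation}\label{eq:integral}
    I:=\sum_{\ell=0}^L\int_{Q+B_{2\rho}}\|\im\cR_\ell(z)\|_q^p\,dz<\delta^p\vol(B_h),
\end{equation}
then $\|\partial^\nu\cR_L(x)\|_q\leq2\delta\,(e/\rho)^{|\nu|}\,|\nu|!$ for all $x\in Q$ and all $\nu\neq0$.
\end{proposition}

\begin{proof}
The open sets $U_\ell:=Q+B_{2\rho-\ell h}$ satisfy $U_{\ell+1}+\overline{B_h}\subseteq U_\ell$ and $U_{L+1}=Q+B_\rho$. We show by induction on $\ell=0,\ldots,L$ that
\begin{equation}\label{eq:induction}
    \cR_\ell\text{ is holomorphic on }U_\ell
    \qquad\text{and}\qquad
    \|\im\cR_\ell\|_q<\delta\text{ on }U_{\ell+1}.
\end{equation}
The map $\cR_0$ is affine. For $\ell\geq1$, the induction hypothesis says that on $U_\ell$ each component of $\cR_{\ell-1}$ is holomorphic with values in the strip. In both cases $\cR_\ell$ is holomorphic on $U_\ell$. For $z\in U_{\ell+1}$ and $w\in B_h$ we therefore have $\cR_\ell(z)=\frac1{2\pi}\int_0^{2\pi}\cR_\ell(z+e^{i\theta}w)\,d\theta$. Since $B_h$ is invariant under the rotations $w\mapsto e^{i\theta}w$, integration over $w$ shows that $\cR_\ell(z)$ is the average of $\cR_\ell$ over $z+B_h$. Taking imaginary parts and using Jensen's inequality, we get
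\[
    \|\im\cR_\ell(z)\|_q^p
    \leq\frac1{\vol(B_h)}\int_{z+B_h}\|\im\cR_\ell(w)\|_q^p\,dw
    \leq\frac{I}{\vol(B_h)}<\delta^p.
\]
This proves \eqref{eq:induction}.

Now fix $x\in Q$ and $\nu\neq0$, and put $k:=|\nu|$ and $r_j:=\rho\nu_j/k$. The closed polydisc with center $x$ and radii $r_j$ lies in $x+\overline{B_\rho}\subseteq U_L$. Hence the Taylor series
\[
    g(\theta):=\cR_L\bigl(x+(r_je^{i\theta_j})_{j}\bigr)
    =\sum_{\mu\in\N_0^{n_0}}\frac{r^\mu}{\mu!}\,\partial^\mu\cR_L(x)\,e^{i\mu\cdot\theta},
    \qquad\theta\in[0,2\pi]^{n_0},
\]
converges uniformly, and $\|\im g\|_q\leq\delta$ by \eqref{eq:induction} and continuity. The conjugate $\overline g$ contains only the frequencies $-\mu$, none of which equals $\nu$. So $g$ has the same $\nu$th Fourier coefficient as $g-\overline g=2i\im g$, and this coefficient has norm at most $2\delta$. Since $\nu!\leq\nu^\nu$ and $k^k\leq e^kk!$, we conclude that
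\[
    \|\partial^\nu\cR_L(x)\|_q
    \leq2\delta\,\frac{\nu!}{r^\nu}
    =2\delta\,\frac{\nu!}{\nu^\nu}\,\frac{k^k}{\rho^k}
    \leq2\delta\,(e/\rho)^k\,k!.\qedhere
\]
\end{proof}

\section{High probability bounds for Xavier networks}\label{sec:prob}

Because of the cut-off, we can estimate the integrand in \eqref{eq:integral} at each fixed input without knowing where the network is holomorphic.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$. If the width of a Xavier network satisfies \eqref{eq:width}, then \eqref{eq:bound} holds with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop:det} with
\[
    Q=[0,1]^{n_0},\qquad\delta=L^{-1/2},\qquad\rho=1/150,\qquad p=n/L\geq1,\qquad q=\infty.
\]
Since $e/\rho<410$, it suffices to show that \eqref{eq:integral} fails with probability at most $\eta$.

Fix $z\in Q+B_{2\rho}$, and put $V_0:=\im z$ and $V_\ell:=\im\sigma(\cR_{\ell-1}(z))$ for $\ell\in[L]$. The weights and biases are real, so
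\begin{equation}\label{eq:linear}
    \im\cR_\ell(z)=W^{(\ell)}V_\ell,
\end{equation}
and $V_\ell$ is independent of $W^{(\ell)}$. For $0\leq\ell<L$, inequality \eqref{eq:strip} and the Gaussian moment bound of Lemma~\ref{lem:moment} give
\[
    \|V_{\ell+1}\|_{L^p}
    \leq\left(1+\frac1L\right)\tau_\ell\sqrt{n+p}\,\|V_\ell\|_{L^p}
    =\left(1+\frac1L\right)^{3/2}\tau_\ell\sqrt n\,\|V_\ell\|_{L^p}.
\]
Here $\|V_0\|_2\leq2\rho$, $\tau_0\sqrt n\leq\sqrt2$, and $\tau_\ell\sqrt n=1$ for $1\leq\ell<L$. Thus $\|V_\ell\|_{L^p}\leq2\sqrt2\,e^{3/2}\rho$ for $0\leq\ell\leq L$. Next we apply Lemma~\ref{lem:moment} to a single row of $W^{(\ell)}$. In every layer $\tau_\ell\sqrt{1+p}\leq\sqrt{2/n}\,\sqrt{2p}=2\delta$, so every neuron, including the output, satisfies
\[
    \|\im\cR_{\ell,i}(z)\|_{L^p}\leq4\sqrt2\,e^{3/2}\rho\,\delta\leq\frac{\delta}{2e}.
\]
There are $nL+1=pL^2+1\leq2^pL^2$ neurons. Bounding the maximum over each layer by the sum and using Tonelli's theorem, we obtain
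\[
    \E I\leq L^2e^{-p}\,\delta^p\vol(Q+B_{2\rho}).
\]
The set $Q+B_{2\rho}$ lies in a product of rectangles of area $4\rho(1+4\rho)\leq1$, so its volume is at most $1$. The ball $B_h$ contains a product of discs of radius $h/n_0\geq1/(300n_0L)$. Markov's inequality and \eqref{eq:width} now yield
\[
    \Prob\bigl(I\geq\delta^p\vol(B_h)\bigr)\leq L^2e^{-n/L}(300n_0L)^{2n_0}\leq\eta.\qedhere
\]
\end{proof}

\begin{corollary}[{\cite[Proposition~13]{DFZ}}]\label{cor:DFZ}
Let $\eta\in(0,1)$. If the width of a Xavier network satisfies \eqref{eq:old_width} with $C=12$, then with probability at least $1-\eta$ the bound \eqref{eq:old_bound} holds with $C_0=820$ and $C_1=410$.
\end{corollary}

\begin{proof}
We have $\log(300n_0L)\leq6L(1+\log n_0)$ and $\log(L^2/\eta)\leq2\log(L/\eta)$, so \eqref{eq:old_width} implies \eqref{eq:width}. It also implies $n\geq n_0$, and hence $\beta_j^2\geq2n/(n_0+n)\geq1$. Therefore \eqref{eq:old_bound} follows from \eqref{eq:bound}, applied to the indicator vector $\nu$ of $u$.
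\end{proof}

\section{High probability bounds for general Gaussian networks}\label{sec:general}

In this section the depth $L\geq1$ and the widths $n_1,\ldots,n_{L+1}$ are arbitrary. The activation is any smooth function such that, for some $C_\sigma>0$,
\begin{equation}\label{eq:factorial}
    |\sigma^{(r)}(x)|\leq r!\,C_\sigma^{r-1}\qquad\text{for all }r\geq1,\ x\in\R.
\end{equation}
By Lemma~\ref{lem:strip}(b), condition \eqref{eq:strip} holds with $\delta:=1/(C_\sigma\sqrt{2L})$. The weights are independent centered Gaussians. Their standard deviation is $\tau_j^{(0)}>0$ in column $j$ of $W^{(0)}$, and $\tau_\ell>0$ in $W^{(\ell)}$ for $\ell\in[L]$. Given $\eta\in(0,1)$, define $\beta_j$ by \eqref{eq:beta} with $\tau_j^{(0)}$ in place of $\tau_0$, and put $P_0:=1$,
\[
    P_\ell:=\prod_{r=1}^\ell\tau_r\sqrt{n_{r+1}},
    \qquad
    H(s):=\log\frac{2L}{\eta}+\sum_{j=1}^{n_0}\log\left(2+\frac{s^2n_0\beta_j}{\delta}\right).
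\]
The hypotheses below are chosen so that they follow from those of \cite[Theorem~12]{DFZ}.

\begin{theorem}\label{thm:general}
Let $\overline\alpha\geq1$ and $A:=(420\,\overline\alpha)^4$. Suppose that $P_\ell\leq\overline\alpha P_k$ for $0\leq k<\ell\leq L$, and that $n_{\ell+1}\geq4L^2H(P_{\ell-1})$ for $\ell\in[L]$. Then, with probability at least $1-\eta$,
\[
    \|\partial^\nu\cR_L(x)\|_2\leq2eA\,|\nu|!\,\bigl(eAC_\sigma\sqrt{2L}\bigr)^{|\nu|-1}\beta^\nu
    \quad\text{for all }\nu\neq0,\ x\in[0,1]^{n_0}.
\]
\end{theorem}

\begin{proof}
A chi-squared variable with $m$ degrees of freedom exceeds $m+2\sqrt{mt}+2t$ with probability at most $e^{-t}$ \cite[Lemma~1]{LM}. So, outside an event of probability at most $\eta/4$, column $j$ of $W^{(0)}$ has Euclidean norm at most $\beta_j$ for every $j$. We condition on such a $W^{(0)}$ and take $\beta_jx_j$ as new input variables, which accounts for the factor $\beta^\nu$. The input domain becomes $Q=\prod_j[0,\beta_j]$, and $\|\im\cR_0(z)\|_2\leq\|\im z\|_1$. By Proposition~\ref{prop:det}, it suffices to show that \eqref{eq:integral} fails with conditional probability at most $\eta/2$ when
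\[
    \rho=\delta/A,\qquad p=2LH(1),\qquad q=2.
\]
Since $H\geq n_0\log2$, we have $Ln_0\leq3p/4$, and in particular $p\geq1$.

Fix $\ell\in[L]$ and let $s:=\min\{P_0,\ldots,P_{\ell-1}\}\leq1$. Then $n_{r+1}\geq4L^2H(s)$ for $r\in[\ell]$, and $H(1)\leq H(s)+2n_0\log(1/s)\leq H(s)(1+3\log(1/s))$. Consequently,
\[
    \prod_{r=1}^\ell\tau_r\sqrt{n_{r+1}+p}
    \leq P_\ell\exp\left(\sum_{r=1}^\ell\frac{p}{2n_{r+1}}\right)
    \leq\overline\alpha s\,\exp\left(\frac{1+3\log(1/s)}4\right)
    \leq e^{1/4}\,\overline\alpha.
\]
By \eqref{eq:strip}, \eqref{eq:linear}, and Lemma~\ref{lem:moment}, it follows that $\|\im\cR_\ell(z)\|_{L^p}\leq2e^{5/4}\overline\alpha\rho\leq7\overline\alpha\delta/A$ for all $z\in Q+B_{2\rho}$. The same bound is clear for $\ell=0$.

The box $Q$ is covered by $N:=\prod_j\lceil n_0\beta_j/\rho\rceil$ cubes of side $\rho/n_0$, so $Q+B_{2\rho}$ is covered by $N$ translates of $B_{3\rho}$. Moreover,
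\[
    \frac{\vol(B_{3\rho})}{\vol(B_h)}\leq(6L)^{2n_0}\leq6^{2Ln_0}\leq15^p,
    \qquad
    (L+1)N\leq\eta\,e^{H(1)}A^{n_0}\leq\eta\,2^pA^{3p/4}.
\]
By Markov's inequality, \eqref{eq:integral} fails with conditional probability at most
\[
    (L+1)N\,15^p\,(7\overline\alpha/A)^p\leq\eta\,\bigl(210\,\overline\alpha A^{-1/4}\bigr)^p=2^{-p}\eta\leq\eta/2.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} contains \cite[Theorem~12]{DFZ}, whose conclusion is the bound \eqref{eq:old_bound} for $\|D^u\cR_L(x)\|_2$. Hypothesis~(1) there is not needed, and hypothesis~(2) gives $P_\ell\leq\overline\alpha P_k$. Hypothesis~(3) reads $n_{\ell+1}\geq8L^2(\mathfrak H_\ell+\log(2L/\eta))$, where
\[
    e^{\mathfrak H_\ell}=\sum_{k=1}^{n_0}\binom{n_0}{k}\prod_{j=1}^{n_0}\left(1+\frac{4L^2\kappa_\ell M_k^{(\ell)}n_0\beta_j}{\tau_\ell\sqrt{n_{\ell+1}}}\right).
\]
Directly from their definitions in \cite{DFZ}, the parameters satisfy $\kappa_r\geq\tau_r\sqrt{n_{r+1}}$, $M_k^{(\ell)}\geq0$, and $M_1^{(\ell)}\geq2C_\sigma(\kappa_1\cdots\kappa_{\ell-1})^2\geq2C_\sigma P_{\ell-1}^2$. The term $k=1$ therefore gives $e^{\mathfrak H_\ell}\geq\prod_j(1+P_{\ell-1}^2n_0\beta_j/\delta)$, and the binomial coefficients alone give $e^{\mathfrak H_\ell}\geq2^{n_0-1}$. Multiplying these two inequalities yields $H(P_{\ell-1})\leq2(\mathfrak H_\ell+\log(2L/\eta))$, so our width condition holds.
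\end{remark}

\section{Consequences for Lipschitz constants and weighted Sobolev norms}\label{sec:cons}

The applications in \cite[Section~4]{DFZ} rest on \eqref{eq:old_bound}, and \eqref{eq:bound} can be used in its place. We state the two basic estimates.

\begin{corollary}
On the event \eqref{eq:bound}, the Euclidean Lipschitz constant of $\cR_L$ on $[0,1]^{n_0}$ is at most $820\sqrt{n_0/L}$. On the same event, for all positive weights $\gamma_u$,
\[
    \sum_{\emptyset\neq u\subseteq[n_0]}\frac1{\gamma_u}\int_{[0,1]^{n_0}}|D^u\cR_L(x)|^2\,dx
    \leq\frac4L\sum_{\emptyset\neq u\subseteq[n_0]}\frac{\bigl(410^{|u|}\,|u|!\bigr)^2}{\gamma_u}.
\]
\end{corollary}

\begin{proof}
Each first partial derivative is bounded by $820/\sqrt L$ and the cube is convex, which gives the first claim. For the second, square \eqref{eq:bound} and integrate.
\end{proof}

Two limitations noted in \cite{DFZ} remain. The estimates describe the network before training. Also, \eqref{eq:bound} has no decay in the coordinate index, so it does not by itself give dimension-independent QMC constants.

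\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:strip}
In each of the following cases, $\sigma$ extends holomorphically to $\{|\im\zeta|<\delta\}$ and satisfies \eqref{eq:strip} there:
\begin{enumerate}
    \item[(a)] $\sigma=\tanh$ and $\delta=L^{-1/2}$;
    \item[(b)] $\sigma$ satisfies \eqref{eq:factorial} and $\delta=1/(C_\sigma\sqrt{2L})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\zeta=a+ib$ with $|b|<\delta$, and note that $(1-\frac1{2L})^{-1}\leq1+\frac1L$.

(a) The strip contains no pole because $\delta\leq1<\pi/2$, and
\[
    |\im\tanh\zeta|=\frac{|\sin2b|}{\cosh2a+\cos2b}\leq\tan|b|\leq\frac{|b|}{1-b^2/2}\leq\left(1+\frac1L\right)|b|.
\]

(b) By \eqref{eq:factorial} and Taylor's theorem, the Taylor series of $\sigma$ at a real point converges in the disc of radius $1/C_\sigma$ and equals $\sigma$ on its real diameter. By the identity theorem, these series agree where their discs overlap, and so define the extension. Only the odd terms of the series at $a$ contribute to the imaginary part. Hence
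\[
    |\im\sigma(\zeta)|\leq\sum_{r\text{ odd}}C_\sigma^{r-1}|b|^r=\frac{|b|}{1-C_\sigma^2b^2}\leq\left(1+\frac1L\right)|b|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moment}
Let $W\in\R^{m\times k}$ have independent $\mathcal N(0,\tau^2)$ entries, and let $V\in\R^k$ be a random vector independent of $W$. Then $\|WV\|_{L^p}\leq\tau\sqrt{m+p}\,\|V\|_{L^p}$ for every real $p\geq1$.
\end{lemma}

\begin{proof}
Given $V$, the vector $WV$ has the law of $\tau\|V\|_2\,G$, where $G$ is standard Gaussian in $\R^m$. Thus $\|WV\|_{L^p}=\tau\|G\|_{L^p}\|V\|_{L^p}$. For $s:=\lceil p/2\rceil$, the moment formula for the chi-squared distribution gives $\E\|G\|_2^{2s}=m(m+2)\cdots(m+2s-2)\leq(m+p)^s$. Therefore $\|G\|_{L^p}\leq\|G\|_{L^{2s}}\leq\sqrt{m+p}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CDS}
A.~Cohen, R.~DeVore, and Ch.~Schwab,
\emph{Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's},
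Anal. Appl. \textbf{9} (2011), 11--47.

\bibitem{DFZ}
J.~Dick, M.~Feischl, and F.~Zehetgruber,
\emph{High probability derivative bounds for random tanh neural networks on a hypercube},
arXiv:2608.26526, 2026.

\bibitem{DFGSV}
S.~Dirksen, P.~Finke, P.~Geuchen, D.~St\"oger, and F.~Voigtlaender,
\emph{Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks},
arXiv:2506.19695, 2025.

\bibitem{DH}
S.~S.~Du and W.~Hu,
\emph{Width provably matters in optimization for deep linear neural networks},
Proc. ICML, 2019; arXiv:1901.08572.

\bibitem{FHMNP}
S.~Favaro, B.~Hanin, D.~Marinucci, I.~Nourdin, and G.~Peccati,
\emph{Quantitative CLTs in deep neural networks},
Probab. Theory Related Fields \textbf{191} (2025).

\bibitem{GSTV}
P.~Geuchen, D.~St\"oger, T.~Telaar, and F.~Voigtlaender,
\emph{Upper and lower bounds for the Lipschitz constant of random neural networks},
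arXiv:2311.01356, 2023.

\bibitem{GB}
X.~Glorot and Y.~Bengio,
\emph{Understanding the difficulty of training deep feedforward neural networks},
Proc. AISTATS, 2010, 249--256.

\bibitem{HN}
B.~Hanin and M.~Nica,
\emph{Products of many large random matrices and gradients in deep neural networks},
Comm. Math. Phys. \textbf{376} (2020), 287--322.

\bibitem{HKPV}
J.~B.~Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag,
\emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes},
University Lecture Series 51, Amer. Math. Soc., 2009.

\bibitem{KKNS}
A.~Keller, F.~Y.~Kuo, D.~Nuyens, and I.~H.~Sloan,
\emph{Regularity and tailored regularization of deep neural networks, with application to parametric PDEs in uncertainty quantification},
preprint, 2025.

\bibitem{LM}
B.~Laurent and P.~Massart,
\emph{Adaptive estimation of a quadratic functional by model selection},
Ann. Statist. \textbf{28} (2000), 1302--1338.

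\bibitem{LMRS}
M.~Longo, S.~Mishra, T.~K.~Rusch, and Ch.~Schwab,
\emph{Higher-order quasi-Monte Carlo training of deep neural networks},
SIAM J. Sci. Comput. \textbf{43} (2021); arXiv:2009.02713.

\end{thebibliography}

\end{document}
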